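# The exact Huber bound in high dimension for an attacker with limited samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who controls a fraction $\alpha<1/2$ of the data can bias every estimator of a unit-variance Gaussian mean by $\Phi^{-1}\big(\frac1{2(1-\alpha)}\big)$. The attack behind this Huber bound uses the exact value of the mean. We determine what remains of the bound when the attacker must learn the mean from $m$ private samples.

There are $n$ reports in $\mathbb R^d$. The honest ones are $\mathcal N(\mu,I)$, with $\mu$ drawn from a wide Gaussian prior. The attacker does not see them, and its own reports are arbitrary. Suppose that $d\to\infty$, $n/d\to\infty$, $\log n\le d^{1/20}$, and $2d\log(n/d)/m\to\theta^2$ with $0<\theta<\infty$. We prove that the minimax Euclidean error tends to
$$-\Phi^{-1}\Big(\min\Big\{\frac12,\ e^{\theta}\,\frac{1-2\alpha}{2(1-\alpha)}\Big\}\Big).$$
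The optimal estimator uses $\alpha$ and $m$. We do not claim that it is computationally efficient.

In particular, there is a sharp threshold at $m^*=2d\log(n/d)/\log^2\frac{1-\alpha}{1-2\alpha}$ samples. Just below it, the attacker already knows the mean up to a vanishing error, and still cannot prevent consistent estimation. Above it, no estimator is consistent.

# Chapter 1. Introduction

### 1.0.1 Data Feeds and What an Attacker Knows

A price feed collects reports on $d$ assets from $n$ oracles and publishes one estimate. In a permissionless system, one party may control many of the oracles. Running more nodes gives that party more votes, but it does not give it more independent observations of the market.

The classical theory does not separate these two resources. Huber (1964) lets the contamination depend on the ground truth $\mu$, and shows that a bias of
$$b_H=\Phi^{-1}\Big(\frac1{2(1-\alpha)}\Big)$$
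cannot be avoided. Mea (2024) objected that an attacker has no reason to know $\mu$ exactly. In dimension one, that thesis proposes a Local Density Estimator, which looks for a Gaussian of mass $1-\alpha$ under the histogram of reports, and argues that an imprecise attacker cannot push it to $b_H$. This leaves the main question open. How large is the unavoidable error, as a function of what the attacker knows?

### 1.0.2 Ways Around the Huber Bound

**Unrestricted attackers.** For $\alpha$ bounded away from $1/2$, the minimax error has order $\alpha+\sqrt{d/n}$ (Chen et al., 2018; see Peng and Neykov, 2026, for contamination near $1/2$). Consistency is impossible.

**Restricted outliers.** Consistency returns if every outlier is a shifted Gaussian (Cai and Jin, 2010; Kotekal and Gao, 2025; Diakonikolas et al., 2025, 2026b), or if the attacker can only hide data (Verchand et al., 2026). These results constrain the form of the attack. A strategic oracle need not respect such a constraint.

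**Restricted knowledge.** Oblivious attackers do not see the honest sample, but they know its distribution (Blanc et al., 2022; Canonne et al., 2023), so the Huber bound still applies. Beatson et al. (2016) prove lower bounds for attackers who know nothing about the parameter. In coding theory, Dey et al. (2019) show that a jammer with a sufficiently noisy view is no stronger than a blind one.

**Our approach.** We leave the form of the attack free and measure the attacker's knowledge by its number of samples. Theorem 2.2.0.1 gives the exact limiting error in the high-dimensional regime (2.1.0.1). We know of no earlier result that locates the threshold for consistency in this model, even up to constants.

The attacker's knowledge is private. In our regime its estimate $S$ is within $o(1)$ of $\mu$, so if $S$ were public we could simply output it. As it is, the attacker can imitate a second world, with its own ground truth and its own imprecise attacker. Our attack does exactly this. Our estimator uses the one direction that the attacker cannot know, that of $S-\mu$. We show that any two plausible explanations of the data must lie in a rigid relative position along this direction, and that the far tail of the reports then limits their distance.

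Several tools come from earlier work.

- Fitting a Gaussian under the data is the idea of Mea (2024).
- Luo and Gao (2024) and Diakonikolas et al. (2026a) use far Gaussian tails for adaptive confidence sets. The scale $\sqrt{\log(n/d)}$ appears in the latter.
- Characteristic functions are standard for shifted outliers (Cai and Jin, 2010). Cancelling plane waves by a difference operator goes back to Prony's method.
- Canonne et al. (2023) screen oblivious outliers by norms and inner products.
- Our penalty is modelled on the gradient complexity of Eldan (2018).

# Chapter 2. Attackers with limited knowledge

## 2.1 The model

We write $N_\nu$ for the law $\mathcal N(\nu,I_d)$, $\varphi_\nu$ for its density, $\Phi$ for the standard normal cdf, and $|\cdot|$ for the Euclidean norm. Fix $\alpha\in(0,1/2)$.

**Definition 2.1.0.1.** *The ground truth is drawn as $\mu\sim\mathcal N(0,s^2I)$. An $m$-sample attacker privately observes $m$ independent samples from $N_\mu$. Using these and its own randomness, it chooses a number $K\le\alpha n$ and any $K$ reports in $\mathbb R^d$. The other $n-K$ reports are fresh independent samples from $N_\mu$. An estimator sees the unordered collection of all $n$ reports.*

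The prior only serves to stop the attacker from having $\mu$ written into its strategy. Our estimator does not use it.

We let $n\to\infty$, with $d$, $m$ and $s\ge1$ depending on $n$. Put $L=\log(n/d)$. Except in Section 2.3.1, we assume
$$d\to\infty,\qquad L\to\infty,\qquad \log n\le d^{1/20},\qquad s\to\infty.\tag{2.1.0.1}$$

Given the attacker's samples, $\mu$ has law $\mathcal N(S,\tau^2I)$, where $S$ is the posterior mean and $\tau^{-2}=m+s^{-2}$. Thus $\mu-S$ is independent of everything the attacker knows, and $S\sim\mathcal N(0,(s^2-\tau^2)I)$.

## 2.2 The Huber bound with $m$ samples

Define
$$\theta_\alpha=\log\frac{1-\alpha}{1-2\alpha},\qquad 
b(\alpha,\theta)=\begin{cases}-\Phi^{-1}\Big(e^\theta\,\dfrac{1-2\alpha}{2(1-\alpha)}\Big)&0\le\theta\le\theta_\alpha,\\[2mm] 0&\theta>\theta_\alpha.\end{cases}$$
This function decreases continuously from $b_H$ at $\theta=0$ to zero at $\theta=\theta_\alpha$.

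**Theorem 2.2.0.1.** *Assume (2.1.0.1), and suppose that $\sqrt{2dL/m}\to\theta\in(0,\infty)$.*

1. *If $0<b<b(\alpha,\theta)$, there is an $m$-sample attacker against which every estimator has $\mathbb P(|\hat\mu-\mu|>b)\ge\frac12-o(1)$.*
2. *If $b>b(\alpha,\theta)$, there is an estimator with $\mathbb P(|\hat\mu-\mu|>b)\to0$, uniformly over $m$-sample attackers.*
3. *If $\theta>\theta_\alpha$, there is an estimator with $|\hat\mu-\mu|\le d^{-1/20}+(d/n)^{1/20}$ with probability tending to one, uniformly over $m$-sample attackers.*

Part 1 is proved in Section 2.3, part 3 in Section 3.3, and part 2 in Section 3.4. We have not optimized the exponent $1/20$.

**Corollary 2.2.0.2.** *Assume (2.1.0.1), put $m^*=2dL/\theta_\alpha^2$, and fix $\epsilon\in(0,1)$. If $m\le(1-\epsilon)m^*$, one estimator is consistent against all $m$-sample attackers. If $m\ge(1+\epsilon)m^*$, no estimator is. If $m/m^*\to\infty$, the conclusion of part 1 holds for every $b\in(0,b_H)$.*

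*Proof.* An attacker may ignore samples, so the class of $m$-sample attackers grows with $m$. Apply the theorem with $\lfloor cm^*\rfloor$ samples, for $c=1-\epsilon$, for $c=1+\epsilon$, and for arbitrarily large $c$. □

## 2.3 A new attack

Huber's attacker adds a mirror image of the honest distribution. Ours does not know what to mirror, because it does not know its own error $w=\mu-S$. It invents a second estimate $S'$ with a second, independent error $w'$, and makes the data symmetric in the pairs $(S,w)$ and $(S',w')$. The symmetry requires a few reports far out in the unknown direction $-w$. The attacker makes these from samples that it has set aside.

*Proof of Theorem 2.2.0.1, part 1.* Choose $b'\in(b,b(\alpha,\theta))$. By continuity, there are $\alpha'\in(0,\alpha)$ and $\theta'>\theta$ such that $a=1-\alpha'$ satisfies
$$\frac{2a-1}{2\Phi(-b')}<a\,e^{-\theta'}.\tag{2.3.0.1}$$
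Choose $\kappa\in(0,1)$ so small that $q=(\theta'/\theta)^2\frac{1-\kappa}{1+\kappa}>1$.

In this proof, $S$ and $\tau$ refer to the posterior given only the first $\lceil(1-\kappa)m\rceil$ samples. The other samples are called spare. Put
$$\bar r^2=(1+\kappa)d\tau^2,\qquad \lambda=\theta'/\bar r^2,\qquad \eta=\exp\big(-\theta'^2/(2\bar r^2)\big).$$
Then $\bar r\to0$, $\lambda=O(L)$ and $\eta=e^{-(q+o(1))L}$. Since $n=de^L$, we have
$$n\eta\lceil\lambda^2\rceil=o(d)=o(m).\tag{2.3.0.2}$$

*A pointwise bound.* For $y,w\in\mathbb R^d$, let $g_{y,w}=\varphi_{y+w}+\eta\,\varphi_{y-\lambda w}$. We claim that
$$|w|\le\bar r\quad\Longrightarrow\quad g_{y,w}\ge e^{-\theta'-\bar r^2/2}\,\varphi_y\ \text{ everywhere}.\tag{2.3.0.3}$$
Let $z=\langle w,x-y\rangle$. If $z\ge-\theta'$, the claim follows from $\varphi_{y+w}(x)/\varphi_y(x)=e^{z-|w|^2/2}$. If $z<-\theta'$, then
$$\eta\,\varphi_{y-\lambda w}(x)/\varphi_y(x)\ge\eta\, e^{\lambda\theta'-\lambda^2\bar r^2/2}=1.$$

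*The target density.* Let $w=\mu-S$. The attacker draws $w'\sim\mathcal N(0,\tau^2I)$ and sets $S'=S\pm2b'e_1$, with a fair random sign. Since $d\to\infty$, we have $|w|,|w'|\le\bar r$ with probability $1-o(1)$. Define
$$f=a\,g_{S,w}+a\,g_{S',w'}-B\min(\varphi_S,\varphi_{S'}),\qquad B=\frac{2a(1+\eta)-1}{2\Phi(-b')}.$$
The minimum integrates to $2\Phi(-b')$, so $\int f=1$. We can write
$$f=a\,\varphi_\mu+a\eta\,\varphi_{S-\lambda w}+f_0,\qquad f_0=a\,g_{S',w'}-B\min(\varphi_S,\varphi_{S'}).$$
By (2.3.0.1) and (2.3.0.3), $f_0\ge0$ when $|w'|\le\bar r$ and $n$ is large.

*Producing the reports.* The attacker draws multinomial counts $(n_1,n_2,n_3)$ with total $n$ and probabilities $(a,\ a\eta,\ 1-a-a\eta)$. It takes $K=n_2+n_3$, which leaves $n_1$ honest reports. It knows $f_0$, and draws $n_3$ reports from the normalized $f_0$.

For each of its other $n_2$ reports, it averages $J=\lceil\lambda^2\rceil$ unused spare samples to get $\bar Y\sim\mathcal N(\mu,I/J)$. It then submits
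$$S-\lambda(\bar Y-S)+\sqrt{1-\lambda^2/J}\;Z,$$
with a fresh $Z\sim N_0$. Given $(S,w,S',w')$, these reports are independent with density $\varphi_{S-\lambda w}$.

The attacker gives up, and takes $K=0$, if $|w'|>\bar r$, if $n_2+n_3>\alpha n$, or if the spare samples run out. This has probability $o(1)$, by the law of large numbers, (2.3.0.2) and Markov's inequality. Up to $o(1)$ in total variation, we may therefore assume that $w,w'$ are conditioned to have norm at most $\bar r$, and that the reports are an i.i.d. sample from $f$.

*Symmetry.* Exchanging $(S,w)$ and $(S',w')$ leaves $f$ unchanged. It changes the law of $(S,w,S',w')$ by $O(b'/\sqrt{s^2-\tau^2})=o(1)$ in total variation. Put $\mu'=S'+w'$. For any estimator, the events $|\hat\mu-\mu|\le b$ and $|\hat\mu-\mu'|\le b$ then have the same probability up to $o(1)$. They are disjoint, because $|\mu-\mu'|\ge2b'-2\bar r>2b$. □

### 2.3.1 Fixed dimension

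The following claim explains why we work in high dimension. In fixed dimension, every attacker whose error vanishes reaches the full Huber bound.

**Claim 1.** *Let $d$ be fixed, and let $n,m,s\to\infty$. For every $b\in(0,b_H)$, some $m$-sample attacker forces $\mathbb P(|\hat\mu-\mu|>b)\ge\frac12-o(1)$ on every estimator.*

*Proof.* Take $b'\in(b,b_H)$ and $a\in(1-\alpha,1)$ with $2a-1<2a\Phi(-b')$. Use all samples to form $S$, and put $\bar r=m^{-1/4}$ and $\psi_y=\inf_{|w|\le\bar r}\varphi_{y+w}$. By dominated convergence, $\int\psi_y\to1$. Repeat the previous proof, without spare samples, with
$$f=a\varphi_{S+w}+a\varphi_{S'+w'}-B\min(\psi_S,\psi_{S'}),$$
where $B$ makes $\int f=1$. For large $n$ we have $B\le a$. So when $|w'|\le\bar r$, the function $f-a\varphi_\mu$ is nonnegative and known to the attacker. □

# Chapter 3. An optimal robust estimator

## 3.1 A new estimator

Throughout this chapter we assume the hypotheses of Theorem 2.2.0.1 and take $n$ large. The letter $C$ denotes constants that depend only on $\alpha$ and $\theta$. Put $R=2b_H+1$, $h=1/(R+1)$, and
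$$r=\sqrt{d/m},\qquad\rho=L^3d/n,\qquad\zeta=3\sqrt\rho+r,\qquad\Delta=d^{-1/2}+(d/n)^{1/4},\qquad\delta=\Delta^{1/4}.$$
These five quantities tend to zero, and $r\asymp L^{-1/2}$. From (2.1.0.1),
$$L^{3/2}\delta\le L^{3/2}\big(d^{-1/8}+e^{-L/16}\big)\le d^{-1/20}+(d/n)^{1/20}.\tag{3.1.0.1}$$

Let $x_1,\dots,x_n$ be the reports and $P_n$ their empirical measure. Let $\mathcal D$ be the class of intersections of at most $L$ half-spaces, including $\mathbb R^d$ itself. For a probability measure $M$, the centres of the Gaussians that approximately fit under $M$ form the set
$$F(M)=\{\nu:\ M(D)\ge(1-\alpha)N_\nu(D)-\zeta\ \text{ for all }D\in\mathcal D\}.$$

For weights $\omega\in[0,1]^n$ and $\xi\in\mathbb R^d$, define
$$e_\xi(x)=e^{i\langle\xi,x\rangle+|\xi|^2/2},\qquad\Psi_\omega(\xi)=\frac1n\sum_j\omega_je_\xi(x_j),\qquad\chi_\nu(\xi)=e^{i\langle\xi,\nu\rangle}=\int e_\xi\,dN_\nu.$$
Write $\|f\|_{(k)}=\sup_{|\xi|\le k}|f(\xi)|$. For a unit vector $v$ and a point $y$, define
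$$(\nabla_{v,y}f)(\xi)=e^{-ih\langle v,y\rangle}f(\xi+hv)-f(\xi).$$
These operators commute, and
$$\nabla_{v,y}\chi_\nu=\big(e^{ih\langle v,\nu-y\rangle}-1\big)\chi_\nu.\tag{3.1.0.2}$$

The operator $\nabla_{v,y}$ cancels the transform of any distribution whose $v$-coordinate is $\mathcal N(\langle v,y\rangle,1)$ and independent of the other coordinates. We will reweight the attacker's reports so that they look like this in a random direction. For that we use the seminorm
$$G_y(\omega)=\mathbb E_v\|\nabla_{v,y}\Psi_\omega\|_{(2)},\qquad v\text{ uniform on the unit sphere}.$$

**Definition 3.1.0.1.** *The set of candidates is built in four steps.*

1. ***Centre.*** *Choose any $c\in F(P_n)$.*
2. ***Screen.*** *Define*
$$q_j(y)=\max\Big\{\Big|\frac{|x_j-y|^2}d-1\Big|,\ \max_{l\ne j}\frac{|\langle x_j-y,x_l-y\rangle|}{d+|x_l-y|^2}\Big\}.$$
*Report $j$ is kept if $q_j(c)\le d^{-1/4}$. Let $P_n^*$ give mass $1/n$ to each kept report.*
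3. ***Weigh.*** *Using all $n$ reports, let $\hat\omega$ minimize over $[0,1]^n$ the function*
$$J(\omega)=\frac1n\sum_j(1-\omega_j)^2+\Delta^{-1/3}G_c(\omega).$$
4. ***Test.*** *A point $\nu$ is a candidate if both of the following hold.*
   - **(C1)** *$P_n^*(D)\ge(1-\alpha)N_\nu(D)-\sqrt{\rho N_\nu(D)}$ for every $D\in\mathcal D$.*
   - **(C2)** *For some unit vector $v$, called a witness, and some $a'\in[\frac12,1]$,*
$$\|\nabla_{v,\nu+rv}(\Psi_{\hat\omega}-a'\chi_\nu)\|_{(2)}\le\delta.$$

Condition (C1) says that a Gaussian centred at $\nu$ fits under the kept reports, even far out in the tails. Condition (C2) says that the rest of the data could come from an attacker who believed the truth to be $\nu+rv$.

When $\theta>\theta_\alpha$, the estimator returns any candidate. When $\theta\le\theta_\alpha$, it takes one more step, given in Section 3.4. If a required point does not exist, it returns $0$.

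## 3.2 The ground truth is a candidate

We condition on everything the attacker knows. From now on, $S$, $K$ and the attacker's reports are **deterministic**. All probability estimates, including those written $O_P$ and $o_P$, are uniform in these data. "With high probability" means with probability $1-o(1)$.

Write
$$S-\mu=r_0u,\qquad |u|=1.$$
Then $u$ is uniform on the sphere and $r_0=r(1+O_P(d^{-1/2}))$. Split $P_n=H_n+Q_n$ into its honest and attacker parts. The mass of $H_n$ is $a=1-K/n\ge1-\alpha$. For weights $\omega$, we write $\omega^H$ and $\omega^Q$ for the restrictions to honest and attacker indices, extended by zero.

**Claim 2.** *With high probability, every $D\in\mathcal D$ satisfies*
$$-\sqrt{\rho N_\mu(D)}\le H_n(D)-aN_\mu(D)\le\sqrt{\rho N_\mu(D)}+\rho.\tag{3.2.0.1}$$
*Moreover,*
$$\sup_{|\xi|\le6}\Big|\int e^{i\langle\xi,x\rangle}\,d(H_n-aN_\mu)(x)\Big|=O_P(\sqrt{d/n}).\tag{3.2.0.2}$$

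*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Let $\hat P$ be the empirical measure of $k$ samples from $P$, and consider a class of sets with shatter function $\mathsf S$. Put $\rho'=4(\log\mathsf S(2k)+\log(4/\beta))/k$. Then each of the bounds $P-\hat P\le\sqrt{\rho'P}$ and $\hat P-P\le\sqrt{\rho'\hat P}$ holds on the whole class with probability at least $1-\beta$. The second bound implies $\hat P\le P+\sqrt{\rho'P}+\rho'$.

For $\mathcal D$, Sauer's lemma gives $\mathsf S(2n)\le(2en/(d+1))^{(d+1)L}$. With $k=an$ and $\beta=e^{-d}$, we get $\rho'=O(dL^2/n)\le\rho$. This proves (3.2.0.1).

For (3.2.0.2), translate so that $\mu=0$. Apply symmetrization and the contraction principle (Ledoux and Talagrand, 1991) to the 1-Lipschitz functions $\sin$ and $\cos-1$. The expected supremum is at most $Cn^{-1}\mathbb E|\sum_j\pm x_j|\le C\sqrt{d/n}$, where the sum runs over honest reports with independent fair signs. □

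We call a set $\epsilon$-separated if its points are at pairwise distance at least $\epsilon$.

**Lemma 3.2.0.1.** *For each $\epsilon>0$ there is a number $k_\epsilon$, depending only on $\epsilon$ and $\alpha$, such that the following holds for large $n$. For every probability measure $M$, the set $F(M)$ has diameter at most $R$, and its $\epsilon$-separated subsets have at most $k_\epsilon$ points.*

*Proof.* Take distinct $\nu_1,\dots,\nu_k\in F(M)$ with $k\le L$. Summing the defining inequality over their open Voronoi cells gives
$$1+k\zeta\ge(1-\alpha)\int\max_j\varphi_{\nu_j}.$$
For $k=2$ the integral is $2\Phi(|\nu_1-\nu_2|/2)$. Hence $|\nu_1-\nu_2|\le2b_H+o(1)\le R$.

Now let the points be $\epsilon$-separated, and translate so that $\nu_1=0$. Sudakov's inequality (Ledoux and Talagrand, 1991) states that $\mathbb E\max_j\langle Z,\nu_j\rangle\ge\epsilon\sqrt{\log k}/C$ for $Z\sim N_0$. By Jensen's inequality,
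$$\int\max_j\varphi_{\nu_j}=\mathbb E\max_je^{\langle Z,\nu_j\rangle-|\nu_j|^2/2}\ge e^{\epsilon\sqrt{\log k}/C-R^2/2}.$$
For a sufficiently large fixed $k$, this exceeds $4$. That is impossible once $k\zeta\le1$. □

All candidates lie in $F(P_n)$. By Claim 2, so does $\mu$ with high probability. Thus, with high probability, $c$ exists, $|c-\mu|\le R$ and $|c-S|\le R+1$.

**Lemma 3.2.0.2.** *There is a deterministic set $B$ of attacker indices such that the vectors $z_j=x_j-S$ satisfy*
$$\big||z_j|^2/d-1\big|\le2d^{-1/4},\qquad|\langle z_j,z_l\rangle|\le5d^{-1/4}|z_j||z_l|\qquad(j,l\in B,\ j\ne l).$$
*With high probability, all honest reports are kept and all kept attacker reports have their index in $B$.*

*Proof.* Suppose that $q_j(y)\le1$ and $|y-y'|\le R+1$. Replacing $y$ by $y'$ changes $|x_j-y|^2$ by $O(\sqrt d)$. It changes $\langle x_j-y,x_l-y\rangle$ by $O(\sqrt d+|x_l-y|)$, and it changes $d+|x_l-y|^2$ by a factor $1+O(d^{-1/2})$. Therefore
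$$q_j(y')\le q_j(y)+Cd^{-1/2}.\tag{3.2.0.3}$$

If $j$ is honest, then $x_j-\mu$ is a standard Gaussian vector independent of every other $x_l-\mu$. Gaussian and $\chi^2$ tail bounds, with a union bound, show that with high probability $q_j(\mu)\le C\sqrt{\log n/d}=o(d^{-1/4})$ for all honest $j$. By (3.2.0.3), these reports are kept.

Let $B$ be the set of attacker indices $j$ with $q_j(S)\le2d^{-1/4}$, where the inner maximum is now taken over attacker indices only. This set is deterministic and satisfies the displayed bounds. By (3.2.0.3), it contains every kept attacker index. □

The weights $\hat\omega$ depend on the honest reports, and hence on $u$. To remove this dependence, we show that the penalty hardly sees the honest reports, however they are weighted.

**Lemma 3.2.0.3.** $\displaystyle\sup_{\omega\in[0,1]^n}|G_c(\omega)-G_S(\omega^Q)|=O_P(\Delta)$.

*Proof.* Since $\|\Psi_\omega\|_{(3)}\le e^{9/2}$, we have
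$$|G_y(\omega)-G_{y'}(\omega)|\le C\,\mathbb E_v|\langle v,y-y'\rangle|\le C|y-y'|/\sqrt d.$$
As $G_y$ is a seminorm, it suffices to prove $\sup_\omega G_\mu(\omega^H)=O_P(\Delta)$. Translate so that $\mu=0$.

Take any $\omega$ and any orthonormal basis $v_1,\dots,v_d$. For each $l$, choose $\xi_l$ with $|\xi_l|\le2$ and a complex number $\sigma_l$ of modulus one such that
$$\|\nabla_{v_l,0}\Psi_{\omega^H}\|_{(2)}=\frac{\sigma_l}n\sum_j\omega_j^Hf_l(x_j),\qquad f_l=e_{\xi_l+hv_l}-e_{\xi_l}.$$
Put $f=d^{-1}\sum_l\sigma_lf_l$. By Cauchy–Schwarz,
$$\frac1d\sum_l\|\nabla_{v_l,0}\Psi_{\omega^H}\|_{(2)}\le\Big(\int|f|^2dH_n\Big)^{1/2}.\tag{3.2.0.4}$$
The function $|f|^2$ is a linear combination of functions $e^{i\langle\xi,x\rangle}$ with $|\xi|\le6$, and the absolute values of its coefficients sum to at most $4e^9$. By (3.2.0.2),
$$\int|f|^2dH_n\le\int|f|^2dN_0+O_P(\sqrt{d/n}),$$
uniformly in all our choices.

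We have $\int e_\xi\overline{e_{\xi'}}\,dN_0=e^{\langle\xi,\xi'\rangle}$. For $k\ne l$, the orthogonality of $v_k$ and $v_l$ gives
$$\int f_k\overline{f_l}\,dN_0=e^{\langle\xi_k,\xi_l\rangle}\big(e^{h\langle v_k,\xi_l\rangle}-1\big)\big(e^{h\langle v_l,\xi_k\rangle}-1\big).$$
In absolute value this is at most $C(\langle v_k,\xi_l\rangle^2+\langle v_l,\xi_k\rangle^2)$. By Parseval's identity, these terms sum to $O(d)$. So do the $d$ diagonal terms. Hence $\int|f|^2dN_0\le C/d$.

The right side of (3.2.0.4) is therefore $O_P(\Delta)$, uniformly in the weights and the basis. Averaging over a uniformly random basis turns the left side into $G_0(\omega^H)$. □

**Lemma 3.2.0.4.** *With high probability, $\mu$ is a candidate with witness $u$.*

*Proof.* Lemma 3.2.0.2 gives $P_n^*\ge H_n$, so (C1) follows from (3.2.0.1).

For (C2), let $\omega_\circ$ minimize over $[0,1]^n$ the function
$$J_\circ(\omega)=\frac1n\sum_j(1-\omega_j)^2+\Delta^{-1/3}G_S(\omega^Q).$$
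This minimizer is deterministic and equals $1$ on honest indices. Since $J_\circ(0)=1$, we have $G_S(\omega_\circ^Q)\le\Delta^{1/3}$. As $u$ is uniform on the sphere, Markov's inequality gives
$$\|\nabla_{u,S}\Psi_{\omega_\circ^Q}\|_{(2)}=O_P(\Delta^{1/3}).$$

By strong convexity and Lemma 3.2.0.3,
$$\frac1n|\hat\omega-\omega_\circ|^2\le J_\circ(\hat\omega)-J_\circ(\omega_\circ)\le2\sup|J-J_\circ|=O_P(\Delta^{2/3}).$$
Together with (3.2.0.2), this shows that
$$\|\Psi_{\hat\omega}-a\chi_\mu-\Psi_{\omega_\circ^Q}\|_{(3)}=O_P(\Delta^{1/3}).$$
Finally, $|\mu+ru-S|=|r-r_0|=O_P(d^{-1/2})$. Hence
$$\|\nabla_{u,\mu+ru}(\Psi_{\hat\omega}-a\chi_\mu)\|_{(2)}=O_P(\Delta^{1/3})=o_P(\delta).\qquad\square$$

## 3.3 Comparing two candidates

The next lemma is deterministic. It says that two candidates are either very close, or separated by almost exactly $r$ along the witness of each.

**Lemma 3.3.0.1.** *If $\nu$ and $\nu'$ are candidates and $v$ is a witness of $\nu$, then*
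$$r\,|\nu'-\nu|\,\big|\langle v,\nu'-\nu\rangle-r\big|\le C\delta.$$

*Proof.* Let $\nabla,a_1$ and $\nabla',a_2$ be the operators and coefficients in (C2) for $\nu$ and $\nu'$. The operators commute, and each satisfies $\|\nabla f\|_{(1)}\le2\|f\|_{(2)}$. Apply each operator to the condition of the other candidate and subtract. The data cancel, and we get
$$\|\nabla\nabla'(a_1\chi_\nu-a_2\chi_{\nu'})\|_{(1)}\le4\delta.$$
By (3.1.0.2), the function inside the norm is $\lambda_1\chi_\nu-\lambda_2\chi_{\nu'}$ for constants $\lambda_1,\lambda_2$, with
$$\lambda_2=a_2\big(e^{-ihr}-1\big)\big(e^{ih(\langle v,\nu'-\nu\rangle-r)}-1\big).$$
We may assume $\nu\ne\nu'$. Divide by $\chi_\nu$ and compare the values at $\xi=0$ and at $\xi=h(\nu'-\nu)/|\nu'-\nu|$. This gives
$$|\lambda_2|\,\big|e^{ih|\nu'-\nu|}-1\big|\le8\delta.$$
All three phases lie in $[-1,1]$, because $|\nu'-\nu|\le R$. On that interval $|e^{iy}-1|\ge|y|/2$, and the lemma follows. □

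Call a candidate $\nu$ a *rival* if $|\nu-\mu|\ge L^{3/2}\delta$. Apply the lemma to $\mu$ with witness $u$. Uniformly over rivals, we obtain
$$\langle u,\nu-S\rangle=\langle u,\nu-\mu\rangle-r_0=O_P(1/L).\tag{3.3.0.1}$$
So in direction $u$, every rival shares the attacker's mistake. It then predicts more reports far out in that direction than the honest oracles supply.

To use this, put $p=L\rho$, define $t$ by $\Phi(-t)=p$, and let
$$T=\{x:\langle u,x-S\rangle>t\}.$$
We have $t\sim\sqrt{2L}$, $tr\to\theta$, $t^2d^{-1/4}\to0$ and $np\to\infty$. The asymptotics of Mills' ratio give
$$\Phi(-t-y)=(e^{-ty}+o(1))\,p\qquad\text{when }y=O(1/t).\tag{3.3.0.2}$$

We first show that the attacker cannot aim at $T$. Let $Q_n^*$ be the attacker's part of $P_n^*$.

**Lemma 3.3.0.2.** *For every deterministic Borel set $D$,*
$$Q_n^*(T\cap D)\le p\,\big(Q_n(D)+o_P(1)\big).$$

*Proof.* Write $u=g/|g|$ with $g\sim N_0$. With high probability, $|g|\ge(1-d^{-1/4})\sqrt d$. By Lemma 3.2.0.2, $nQ_n^*(T\cap D)$ is then, with high probability, at most
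$$U=\#\{j\in B:\ x_j\in D,\ \langle g,z_j\rangle/|z_j|>t'\},\qquad t'=(1-2d^{-1/4})t.$$
By (3.3.0.2), $\mathbb EU\le(1+o(1))\,np\,Q_n(D)$.

The variables $\langle g,z_j\rangle/|z_j|$ are standard normal, with correlations at most $\kappa=5d^{-1/4}$. We use the normal comparison argument of Berman (1964). For a standard normal pair, the probability that both exceed $t'$ is a function of their correlation, and its derivative is their joint density at $(t',t')$. So two of the indicators in $U$ have covariance at most
$$\frac{\kappa}{2\pi\sqrt{1-\kappa^2}}\,e^{-t'^2/(1+\kappa)}=O(\kappa t^2p^2)=o(p^2).$$
Thus $\operatorname{Var}U\le O(np)+o(n^2p^2)=o(n^2p^2)$. Chebyshev's inequality completes the proof. □

We can now bound from below the mass that the attacker must spend to keep a rival alive.

**Lemma 3.3.0.3.** *Fix $k$, and let $D$ be a deterministic intersection of at most $k$ half-spaces. Uniformly over all rivals $\nu$,*
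$$Q_n(D)\ge(1-\alpha)N_\nu(D)-ae^{-\theta}N_\mu(D)-o_P(1).$$

*Proof.* By (3.3.0.1) and (3.3.0.2),
$$N_\nu(T)=(1+o_P(1))\,p,\qquad N_\mu(T)=\Phi(-t-r_0)=(e^{-\theta}+o_P(1))\,p.$$

Next we show that $T$ and $D$ are almost independent under these Gaussians. Let $y$ be any point with $|\langle u,y-S\rangle|\le1$, and draw $X\sim N_y$. Form $\tilde X$ by redrawing the $u$-coordinate of $X$ from its conditional law given $T$. Then $\tilde X\sim N_y(\cdot\mid T)$, and $\tilde X-X$ is a multiple of $u$ with expected length $O(t)$.

The unit normals $w_1,\dots,w_k$ of the half-spaces are deterministic. Hence $\max_j|\langle w_j,u\rangle|=O_P(d^{-1/2})$. By Markov's inequality, $\max_j|\langle w_j,\tilde X-X\rangle|\le d^{-1/4}$ except with probability $O_P(td^{-1/4})$. The probability that $X$ lies within $d^{-1/4}$ of one of the bounding hyperplanes is at most $kd^{-1/4}$. Therefore
$$N_y(T\cap D)=N_y(T)\big(N_y(D)+o_P(1)\big),$$
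uniformly in $y$. This applies to $\mu$ and to all rivals.

Since $T\cap D\in\mathcal D$, condition (C1) gives
$$(1-\alpha)N_\nu(T\cap D)-\sqrt{\rho N_\nu(T)}\le H_n(T\cap D)+Q_n^*(T\cap D).$$
Bound the right side by (3.2.0.1) and Lemma 3.3.0.2, and divide by $p$. As $\rho/p\to0$, we obtain
$$(1-\alpha)N_\nu(D)\le ae^{-\theta}N_\mu(D)+Q_n(D)+o_P(1).\qquad\square$$

*Proof of Theorem 2.2.0.1, part 3.* Take $D=\mathbb R^d$, so that $Q_n(D)=1-a$. If a rival exists, the lemma gives
$$\alpha\ge a(1-e^{-\theta})-o_P(1)\ge(1-\alpha)(1-e^{-\theta})-o_P(1).$$
But $\theta>\theta_\alpha$ means exactly that $(1-\alpha)(1-e^{-\theta})>\alpha$. So with high probability there is no rival. A candidate exists by Lemma 3.2.0.4, and every candidate is within $L^{3/2}\delta$ of $\mu$. Now apply (3.1.0.1). □

This also proves part 2 when $\theta>\theta_\alpha$.

## 3.4 Extension to attackers above the threshold

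Now let $\theta\le\theta_\alpha$, so that rivals may exist. Fix $\epsilon\in(0,1-2\alpha)$. A *configuration* is a tuple $V=(\nu_1,\dots,\nu_k)$, with $k\ge2$, whose points are at pairwise distance at least $\epsilon$. Its cell is the set where $\nu_1$ is nearest and $\nu_2$ is second nearest:
$$D(V)=\{x:\ |x-\nu_1|<|x-\nu_2|,\ \text{ and }\ |x-\nu_2|<|x-\nu_j|\text{ for all }j\ge3\}.$$

**Definition 3.4.0.1.** *A candidate $\nu$ is confirmed if every configuration $V=(\nu_1,\dots,\nu_k)$ of candidates with $\nu_2=\nu$ satisfies*
$$P_n(D(V))\ge(1-\alpha)\Big[N_{\nu_1}(D(V))+(1-e^{-\theta})N_{\nu}(D(V))\Big]-\frac\epsilon{k^2}.\tag{3.4.0.1}$$
*The estimator takes a maximal $\epsilon$-separated set $W$ of confirmed candidates, and returns the centre of the smallest ball containing $W$.*

By Lemma 3.2.0.1, the set $W$ and all configurations of candidates have at most $k_\epsilon$ points.

**Lemma 3.4.0.2.** *With high probability, $\mu$ is confirmed.*

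*Proof.* Lemma 3.3.0.3 needs deterministic cells, so we first discretize. Let $M=aN_S+Q_n$, a deterministic probability measure. With high probability, $N_\mu$ and $N_S$ are within $r$ in total variation. By (3.2.0.1), we then have $P_n(D)\le M(D)+2\sqrt\rho+r$ on $\mathcal D$. So with high probability all candidates lie in $F(M)$.

Fix a small $\epsilon'\in(0,1)$. By Lemma 3.2.0.1, $F(M)$ is covered by at most $k_{\epsilon'}$ deterministic balls of radius $\epsilon'$. For each $k\le k_\epsilon$ and each $k$-tuple of these balls, consider the configurations whose $j$-th point lies in the $j$-th ball for every $j$. If there are any, choose one, $V^\circ$, that minimizes $Q_n(D(V^\circ))$. The minimum exists because $Q_n$ takes finitely many values. This gives a bounded number of deterministic cells, and Lemma 3.3.0.3 holds for all of them at once.

Let $V$ be a configuration of candidates with $\nu_2=\mu$. Let $V^\circ$ be the configuration chosen for a tuple of balls containing $V$. Since $|\nu_1-\mu|\ge\epsilon$, the point $\nu_1$ is a rival. Hence
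$$Q_n(D(V))\ge Q_n(D(V^\circ))\ge(1-\alpha)N_{\nu_1}(D(V^\circ))-ae^{-\theta}N_\mu(D(V^\circ))-o_P(1).$$

We compare the Gaussian masses of the two cells. Let $X$ have law $N_{\nu_1}$ or $N_\mu$. Each half-space defining $D(V)$ is given by the sign of an affine function $\ell(x)=|x-\nu_j|^2-|x-\nu_l|^2$. Let $\ell^\circ$ be the corresponding function for $V^\circ$. The variable $\ell(X)$ is normal with standard deviation at least $2\epsilon$. Also $\mathbb E|\ell(X)-\ell^\circ(X)|\le C\epsilon'$, because the candidates have diameter at most $R$. So the two signs differ with probability at most
$$\mathbb P\big(|\ell(X)|\le\sqrt{\epsilon'}\big)+\mathbb P\big(|\ell(X)-\ell^\circ(X)|\ge\sqrt{\epsilon'}\big)\le C\sqrt{\epsilon'}/\epsilon.$$
Replacing $D(V^\circ)$ by $D(V)$ in the Gaussian terms therefore costs at most $Ck_\epsilon\sqrt{\epsilon'}/\epsilon$. Choose $\epsilon'$ so that this is less than $\epsilon/(2k_\epsilon^2)$.

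Finally, add the bound $H_n(D(V))\ge aN_\mu(D(V))-\sqrt\rho$ and use $a\ge1-\alpha$. This gives (3.4.0.1) for all such $V$, with high probability. □

It remains to show that $W$ fits in a small ball. The circumradius of a set is the radius of the smallest ball containing it. The next proof is a Gaussian version of the argument by which Linhart (1977) showed that, for a given circumradius, the segment has the least mean width.

**Claim 3.** *If a finite set $W$ has circumradius $\beta>0$, then $\int\max_{\nu\in W}\varphi_\nu\ge2\Phi(\beta)$.*

*Proof.* Put the centre of the smallest ball at $0$, and discard the points in its interior. The remaining points $\nu_1,\dots,\nu_k$ have norm $\beta$, and $0$ lies in their convex hull. The cones
$$C_j=\{x:\langle x,\nu_j\rangle=\max_l\langle x,\nu_l\rangle\}$$
partition $\mathbb R^d$ up to null sets. Each $C_j$ is convex, contains $\nu_j$, and lies in $\{\langle x,\nu_j\rangle\ge0\}$.

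Consequently, a line parallel to $\nu_j$ that meets $C_j$ does so in a half-line $\{\langle x,\nu_j\rangle/\beta\ge y\}$ with $y\ge0$. On this half-line, the ratio of the conditional masses under $N_{\nu_j}$ and $N_0$ is $\Phi(\beta-y)/\Phi(-y)$. This ratio increases with $y$, since the Gaussian likelihood ratio is increasing. So it is at least $2\Phi(\beta)$. Integrating over the lines gives $N_{\nu_j}(C_j)\ge2\Phi(\beta)N_0(C_j)$. Now sum over $j$. □

*Proof of Theorem 2.2.0.1, part 2.* Let $\beta$ be the circumradius of $W$. By Lemma 3.4.0.2 and the maximality of $W$, we have $|\hat\mu-\mu|\le\beta+\epsilon$ with high probability. If $W$ is a single point, then $\beta=0$.

Otherwise, let $k=|W|$, and let $f_1(x)\ge f_2(x)$ be the two largest of the numbers $\varphi_\nu(x)$, $\nu\in W$. For each ordered pair of points of $W$, list $W$ with that pair first. The resulting $k(k-1)$ cells are disjoint and cover $\mathbb R^d$ up to a Lebesgue null set. Summing (3.4.0.1) over them gives
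$$1+\epsilon\ge(1-\alpha)\int\Big[e^{-\theta}f_1+(1-e^{-\theta})(f_1+f_2)\Big].$$
The function $f_1+f_2$ dominates the sum of any two of the densities, so its integral is at least $2$. By Claim 3, $\int f_1\ge2\Phi(\beta)$. Hence
$$1+\epsilon\ge2(1-\alpha)\big(1-e^{-\theta}\Phi(-\beta)\big),\qquad\text{that is,}\qquad\Phi(-\beta)\ge e^\theta\,\frac{1-2\alpha-\epsilon}{2(1-\alpha)}.$$
As $\epsilon\to0$, the resulting upper bound on $\beta+\epsilon$ tends to $b(\alpha,\theta)$. For a small enough fixed $\epsilon$, it is less than $b$. □

## 3.5 Numerical illustration

Take $\alpha=1/3$. Then $\theta_\alpha=\log2$ and $m^*\approx4.16\,d\log(n/d)$. The table gives the limiting error $b(\alpha,\theta)$, in units of the honest standard deviation. The Huber bound is $b_H\approx0.674$.

| $m/m^*$ | at most 1 | 4 | 100 |
|---|---|---|---|
| Limiting error | 0 | 0.376 | 0.619 |

# Chapter 4. Conclusion

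The Huber bound depends on the attacker's knowledge as well as on its share of the votes. For spherical Gaussian reports in the regime (2.1.0.1), that knowledge enters through the single number $\theta=\lim\sqrt{2d\log(n/d)/m}$, and the unavoidable error is exactly $b(\alpha,\theta)$. This confirms the intuition of Mea (2024) in a strong form: below the threshold, the bias disappears altogether. It also shows the limit of that intuition, since in fixed dimension every attacker with a growing sample reaches the full bound.

For a data feed that fits this model, the result gives a reason to aggregate many assets jointly and to keep honest reports sealed until all reports are in. The attacker then needs about $m^*$ observations of its own before its votes can cause an error that does not vanish.

Three questions remain open: the best rate of convergence below the threshold, whether the error $b(\alpha,\theta)$ can be attained in polynomial time, and what happens when the honest covariance is unknown.
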